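# A SHORT PROOF OF CIESIELSKI'S THEOREM ON POLYNOMIAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Ciesielski characterized, by a weighted modulus of smoothness, the square integrable densities on the unit interval for which his polynomial estimator of degree $[n^{1/(2\alpha+1)}]$ has mean square error $O(n^{-2\alpha/(2\alpha+1)})$, $0<\alpha<1$. A direct proof is given, valid also for $\alpha=1$. The Ditzian–Totik theorem on best approximation is replaced by the addition formula for the Legendre polynomials and a change of variables.

**1. Introduction.** Let $I=[0,1]$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(I)$, and $\Pi_m$ for the polynomials of degree at most $m$. The estimators of [2] are built from the kernel

$$
(1.1)\qquad R_m(x,y)=(m+1)\sum_{i=0}^m N_{i,m}(x)N_{i,m}(y),\qquad N_{i,m}(x)=\binom mi x^i(1-x)^{m-i}.
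$$

Smoothness is measured by the Ditzian–Totik modulus

$$
(1.2)\qquad \omega(f;\delta)=\omega_{2,\varphi}(f;\delta)=\sup_{0<h<\delta}\|\Delta^2_{h\varphi}f\|,\qquad \varphi(x)=\sqrt{x(1-x)}.
$$

Here $\Delta_t^2f(x)=f(x+t)-2f(x)+f(x-t)$ if both points $x\pm t$ lie in the interval, and $\Delta_t^2f(x)=0$ otherwise.

Our aim is the main theorem of [2], which is stated in Section 4. Its difficult part is quoted in [2] from Ditzian and Totik [7], in the form of the direct and inverse theorems relating (1.2) to best polynomial approximation. The usual proofs of the direct theorem pass through the equivalence of (1.2) with a $K$-functional, or through Whitney's inequality and polynomial partitions of unity (see [6], Sections 2 and 3). The later description in [1] of approximation with the kernel (1.1) uses a $K$-functional, which again has to be compared with (1.2).

None of these results is used below. We need only three textbook properties of the Legendre polynomials $P_k$, normalized by $P_k(1)=1$ (see [8], §§14.17, 18.9, 18.14, 18.18). Put

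$$
J=[-1,1],\qquad \rho(x)=\sqrt{1-x^2},\qquad \mu_k=(k-1)k(k+1)(k+2),
$$

so that $k^4\le\mu_k\le2k^4$ for $k\ge2$.

1° The polynomials $\sqrt{2k+1}\,P_k$ form an orthonormal basis of $L^2(J,dx/2)$. The polynomials $\sqrt{2k+1}\,\rho^2P_k''$ are orthogonal in the same space, with squared norms $\mu_k$.

2° For $k\ge2$ we have $P_k''(1)=\mu_k/8$ and $\max_J|P_k'''|=P_k'''(1)=(k-2)(k+3)\mu_k/48$.

3° (Addition formula.) For $x,y\in J$ and real $\psi$,

$$
P_k\big(xy+\rho(x)\rho(y)\cos\psi\big)=P_k(x)P_k(y)+2\sum_{j=1}^k\frac{(k-j)!}{(k+j)!}\,\rho^j(x)P_k^{(j)}(x)\,\rho^j(y)P_k^{(j)}(y)\cos j\psi .
$$

For $f\in L^2(I)$ let $a_k=(f,l_k)$, where $l_k(x)=\sqrt{2k+1}\,P_k(2x-1)$. Both the error of the estimator and the modulus will be compared with the nondecreasing function

$$
(1.3)\qquad S(\delta)=\sum_{k=0}^\infty\min(1,k\delta)^4a_k^2,\qquad 0<\delta\le1 .
$$

The main step is Lemma 3.3. It rests on the observation that the coefficient of $\cos2\psi$ in 3° is an integral of symmetric second differences.

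**2. The polynomial operators.** The $N_{i,m}$ are nonnegative on $I$, sum to 1, and each has integral $1/(m+1)$. Hence

$$
(2.1)\qquad 0\le R_m(x,y)\le m+1,\qquad \int_IR_m(x,y)\,dy=1 .
$$

Let $R_mf(x)=\int_IR_m(x,y)f(y)\,dy$. This operator was diagonalized in [5] and [3], and eigenvalue bounds like those below appear in [2]. We include the short argument.

LEMMA 2.2. *If $f\in L^2(I)$, $m\ge0$ and $\delta=(m+1)^{-1/2}$, then*

$$
\tfrac19S(\delta)\le\|f-R_mf\|^2\le4S(\delta).
$$

Proof. By the beta integral, $R_m$ takes $x^k$ to

$$
\sum_{i=0}^m\frac{(i+1)\cdots(i+k)}{(m+2)\cdots(m+k+1)}\,N_{i,m}(x).
$$

Expand the numerator in the falling factorials $(i)_j=i(i-1)\cdots(i-j+1)$, $j\le k$, and use $\sum_i(i)_jN_{i,m}(x)=(m)_jx^j$. The result is $\lambda_kx^k$ plus terms of lower degree, where

$$
\lambda_k=\frac{(m)_k}{(m+2)\cdots(m+k+1)}=\prod_{j=1}^k\Big(1-\frac{2j}{m+1+j}\Big)\ge0 .
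$$

Thus the self-adjoint operator $R_m$ leaves every $\Pi_k$ invariant, and $R_ml_k=\lambda_kl_k$.

Put $r=(k\delta)^2$. For $j\le m$ the fraction $2j/(m+1+j)$ lies between $j\delta^2$ and $2j\delta^2$, so that

$$
1-2r\le\lambda_k\le e^{-r/2}
$$

for $k\le m$. The same holds for $k>m$, since then $\lambda_k=0$ and $r\ge1$. Therefore $\frac13\min(1,r)\le1-\lambda_k\le2\min(1,r)$, and Parseval's identity gives the lemma.

**3. Smoothness and the Legendre coefficients.** Throughout this section functions are carried from $I$ to $J$ by $x\mapsto2x-1$, and $\|\cdot\|$ is the norm of $L^2(J,dx/2)$. Then $l_k$ becomes $\sqrt{2k+1}\,P_k$ and the step $h\varphi$ becomes $h\rho$. The numbers $a_k$, $S(\delta)$ and $\omega(f;\delta)$ do not change.

We begin with the easy direction, where the argument is the standard one (cf. [7]).

LEMMA 3.1. *If $f\in L^2(J)$ and $0<\delta\le1$, then*

$$
\omega(f;\delta)\le5\|f\|\qquad\text{and}\qquad\omega(f;\delta)^2\le41\,S(\delta).
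$$

Proof. Fix $0<h<\delta$. The difference $\Delta^2_{h\rho}f$ vanishes outside the interval $D=\{x:|x|<1,\ h\rho(x)\le1-|x|\}$. On $D$ we have

$$
|h\rho'(x)|=\frac{h\rho(x)|x|}{1-x^2}\le\frac{|x|}{1+|x|}\le\frac12 .
$$

So for $|s|\le1$ the map $x\mapsto x_s=x+sh\rho(x)$ takes $D$ into $J$ and has derivative at least $1/2$. Hence

$$
(3.2)\qquad \int_D|u(x_s)|^2dx\le2\int_J|u(x)|^2dx\qquad\text{for }u\in L^2(J).
$$

With $s=\pm1$ this gives $\|\Delta^2_{h\rho}f\|\le(2+2\sqrt2)\|f\|\le5\|f\|$.

Now let $g=\sum_{k\le1/\delta}a_kl_k$. Since $\rho^2$ is concave and nonnegative on $J$, we have $(1-|s|)\rho^2(x)\le\rho^2(x_s)$ for $x\in D$. By Taylor's formula, on $D$,

$$
|\Delta^2_{h\rho(x)}g(x)|=h^2\rho^2(x)\Big|\int_{-1}^1(1-|s|)g''(x_s)\,ds\Big|\le h^2\int_{-1}^1|(\rho^2g'')(x_s)|\,ds .
$$

Minkowski's inequality and (3.2) yield $\omega(g;\delta)\le2\sqrt2\,\delta^2\|\rho^2g''\|$. Thus, by 1°,

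$$
\omega(f;\delta)\le5\|f-g\|+\omega(g;\delta)\le5\Big(\sum_{k>1/\delta}a_k^2\Big)^{1/2}+4\Big(\sum_{k\le1/\delta}(k\delta)^4a_k^2\Big)^{1/2}\le\sqrt{41\,S(\delta)} .
$$

LEMMA 3.3. *If $f\in L^2(J)$ and $0<\delta\le1$, then*

$$
\sum_{2\le k\le1/\delta}(k\delta)^4a_k^2\le160\,\omega(f;\delta)^2 .
$$

Proof. The sum is finite, and $\omega(\cdot\,;\delta)$ is a bounded seminorm by Lemma 3.1. We may therefore assume that $f$ is a polynomial. For $0<\sigma<\delta^2$ and $x\in J$ put

$$
y=\sqrt{1-\sigma},\qquad z=xy,\qquad t=\sqrt\sigma\,\rho(x)\cos\psi .
$$

Then $\rho(y)=\sqrt\sigma$, and $z\pm t\in J$ by the Schwarz inequality. Define

$$
(3.4)\qquad A_\sigma f(x)=\frac1\pi\int_0^\pi f(z+t)\cos2\psi\,d\psi=\frac1\pi\int_0^{\pi/2}\Delta_t^2f(z)\cos2\psi\,d\psi .
$$

The two integrals agree because $\psi\mapsto\pi-\psi$ changes the sign of $t$, and $\int_0^{\pi/2}\cos2\psi\,d\psi=0$. We estimate $\int_0^{\delta^2}\|A_\sigma f\|^2d\sigma$ from below by means of the first integral, and from above by means of the second.

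By 3°, $A_\sigma$ annihilates $l_0$ and $l_1$, and $A_\sigma l_k=\sigma\mu_k^{-1}P_k''(y)\,\rho^2l_k''$ for $k\ge2$. So 1° gives

$$
\|A_\sigma f\|^2=\sigma^2\sum_{k\ge2}\frac{P_k''(y)^2}{\mu_k}\,a_k^2 .
$$

If $2\le k\le1/\delta$, then $1-y\le\sigma\le k^{-2}$. By 2° and the mean value theorem, $P_k''(y)\ge\mu_k/8-\mu_k/24=\mu_k/12$. Since $\mu_k\ge k^4$, we obtain

$$
(3.5)\qquad \int_0^{\delta^2}\|A_\sigma f\|^2d\sigma\ge\frac{\delta^2}{432}\sum_{2\le k\le1/\delta}(k\delta)^4a_k^2 .
$$

On the other hand, the Schwarz inequality in (3.4) gives

$$
\|A_\sigma f\|^2\le\frac1{8\pi}\int_{-1}^1\int_0^{\pi/2}|\Delta_t^2f(z)|^2\,d\psi\,dx .
$$

For fixed $\sigma$ the map $(x,\psi)\mapsto(z,t)$ is one-to-one on the open rectangle of integration. There $0<t<\delta\rho(z)$, because $|z|\le|x|$. The absolute value of the Jacobian is $y\sqrt\sigma\,\rho(x)\sin\psi$, and its square equals

$$
\sigma(y^2-z^2)-y^2t^2=-\sigma^2+\big(\rho^2(z)+t^2\big)\sigma-t^2=:q(\sigma).
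$$

Changing the variables and then integrating in $\sigma$, we get

$$
\int_0^{\delta^2}\|A_\sigma f\|^2d\sigma\le\frac1{8\pi}\int_{-1}^1\int_0^{\delta\rho(z)}|\Delta_t^2f(z)|^2\,W(z,t)\,dt\,dz,
$$

where

$$
W(z,t)=\int_{\{0<\sigma<\delta^2:\ q(\sigma)>0\}}\frac{d\sigma}{\sqrt{q(\sigma)}} .
$$

Fix $(z,t)$ with $W(z,t)\ne0$. Then $q$ has real roots $\sigma_1<\sigma_2$, with product $t^2$ and sum $\rho^2(z)+t^2$. Hence $\sigma_1>0$ and $\sigma_2\ge\rho^2(z)/2$. The substitution

$$
\sigma=\sigma_1\cos^2\theta+\sigma_2\sin^2\theta,\qquad0<\theta<\pi/2,
$$

turns $d\sigma/\sqrt{q(\sigma)}$ into $2\,d\theta$. The condition $\sigma<\delta^2$ forces $\theta\le\frac\pi2\sin\theta\le\frac\pi2\,\delta/\sqrt{\sigma_2}$. Thus $W(z,t)\le\sqrt2\,\pi\delta/\rho(z)$. Writing $t=h\rho(z)$ we arrive at

$$
(3.6)\qquad \int_0^{\delta^2}\|A_\sigma f\|^2d\sigma\le\frac{\sqrt2\,\delta}4\int_0^\delta\|\Delta^2_{h\rho}f\|^2dh\le\frac{\sqrt2}4\,\delta^2\,\omega(f;\delta)^2 .
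$$

Since $108\sqrt2<160$, the lemma follows from (3.5) and (3.6).

COROLLARY 3.7. *If $f\in L^2(J)$ and $0<\alpha\le1$, then, as $\delta\to0_+$,*

$$
\omega(f;\delta)=O(\delta^{2\alpha})\iff S(\delta)=O(\delta^{4\alpha}).
$$

Proof. Lemma 3.1 gives the implication from right to left. If the left-hand condition holds, then by Lemma 3.3

$$
H(\delta):=\sum_{k\le1/\delta}(k\delta)^4a_k^2\le\delta^4a_1^2+160\,\omega(f;\delta)^2=O(\delta^{4\alpha}).
$$

For each $k>1/\delta$ there is a $j\ge1$ with $\frac12<2^{-j}k\delta\le1$. Consequently,

$$
S(\delta)\le16\sum_{j=0}^\infty H(2^{-j}\delta)=O(\delta^{4\alpha}),
$$

and the corollary is proved.

The inequality of Lemma 3.3 is known up to the constant. It follows from the sharp Jackson inequality of Dai, Ditzian and Tikhonov [4] (see [6], (2.9), with $p=r=2$). Integrated addition formulas have long served to define generalized translations, which have moduli of smoothness of their own; see [6], Section 18, and Potapov and Berisha [9]. The dyadic summation above is modelled on Titchmarsh's Theorem 85 in [10]. What we have not found in the literature is the direct passage, by (3.4) and (3.6), from the addition formula to the modulus (1.2).

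**4. The estimators.** We return to the interval $I$. Let $X_1,X_2,\dots$ be independent random variables with a common density $f$ on $I$. Ciesielski's estimator is

$$
f_{m,n}(x)=\frac1n\sum_{j=1}^nR_m(X_j,x),\qquad x\in I .
$$

As in [2], its error is split into bias and variance.

LEMMA 4.1. *If the density $f$ belongs to $L^2(I)$ and $\delta=(m+1)^{-1/2}$, then*

$$
\tfrac19S(\delta)\le E\|f-f_{m,n}\|^2\le4S(\delta)+\frac{m+1}n .
$$

Proof. Since $Ef_{m,n}(x)=R_mf(x)$, independence gives

$$
E\|f-f_{m,n}\|^2=\|f-R_mf\|^2+\frac1n\int_I\operatorname{Var}R_m(X_1,x)\,dx .
$$

By (2.1), the last integral is at most $E\int_IR_m(X_1,x)^2dx\le m+1$. It remains to apply Lemma 2.2.

MAIN THEOREM (Ciesielski [2] for $\alpha<1$). *Suppose that $f\in L^2(I)$ is a density and $0<\alpha\le1$. Put $\beta=1/(2\alpha+1)$, let $m=[n^\beta]$ be the integer part of $n^\beta$, and let $f_n=f_{m,n}$. Then*

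$$
\text{(i)}\qquad\omega_{2,\varphi}(f;\delta)=O(\delta^{2\alpha})\quad\text{as }\delta\to0_+
$$

*holds if and only if*

$$
\text{(ii)}\qquad E\|f-f_n\|^2=O\big(n^{-2\alpha/(1+2\alpha)}\big)\quad\text{as }n\to\infty .
$$

Proof. Let $\delta_n=(m+1)^{-1/2}$. We have $n^\beta\le m+1\le2n^\beta$ and $1-\beta=2\alpha\beta$. So both $\delta_n^{4\alpha}$ and $(m+1)/n$ are of exact order $n^{-2\alpha/(1+2\alpha)}$. By Lemma 4.1, (ii) is therefore equivalent to $S(\delta_n)=O(\delta_n^{4\alpha})$.

The function $S$ is nondecreasing, $\delta_n\to0$, and $\delta_{n+1}\le\delta_n\le2\delta_{n+1}$. Hence the last condition is equivalent to $S(\delta)=O(\delta^{4\alpha})$ as $\delta\to0_+$. By Corollary 3.7 this is equivalent to (i), and the theorem is proved.

## REFERENCES

[1] W. Chen, Z. Ditzian and K. Ivanov, *Strong converse inequality for the Bernstein–Durrmeyer operator*, J. Approx. Theory 75 (1993), p. 25–43.

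[2] Z. Ciesielski, *Nonparametric polynomial density estimation*, Probab. Math. Statist. 9.1 (1988), p. 1–10.

[3] Z. Ciesielski and J. Domsta, *The degenerate B-splines as basis in the space of algebraic polynomials*, Ann. Polon. Math. 46 (1985), p. 71–79.

[4] F. Dai, Z. Ditzian and S. Tikhonov, *Sharp Jackson inequalities*, J. Approx. Theory 151 (2008), p. 86–112.

[5] M. M. Derriennic, *Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés*, J. Approx. Theory 31 (1981), p. 325–343.

[6] Z. Ditzian, *Polynomial approximation and $\omega^r_\varphi(f,t)$ twenty years later*, Surveys in Approximation Theory 3 (2007), p. 106–151.

[7] Z. Ditzian and V. Totik, *Moduli of smoothness*, Springer, New York 1987.

[8] F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), *NIST handbook of mathematical functions*, Cambridge 2010.

[9] M. K. Potapov and F. M. Berisha, *Direct and inverse theorems of approximation theory for a generalised modulus of smoothness*, arXiv:1208.6328.

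[10] E. C. Titchmarsh, *Introduction to the theory of Fourier integrals*, Oxford 1937.
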